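\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{The statistical value of Hessian columns in online stochastic optimization:
efficiency thresholds at $d^{2}$ and $d^{10/3}$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stochastic Newton methods and averaged stochastic gradient descent have the same Gaussian limit,
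so the classical theory does not say whether Hessian samples are of any statistical use.
We answer this question by determining the minimax size of the remainder in the efficient linear expansion,
for $n$ samples in dimension $d$ and well-conditioned objectives with a Lipschitz Hessian.
For online algorithms that observe one noisy gradient per sample, this size is
$\min\{d^{5/7}n^{-3/14},\,d^{7/8}n^{-1/4}\}$ up to constants, for all $n\ge d$.
The lower bound holds without any restriction on memory or running time,
and the remainder can vanish if and only if $n\gg d^{10/3}$.
One random Hessian column per sample reduces the remainder to $d/\sqrt n$ and the threshold to $d^2$,
up to logarithms, at a total cost of $\Oc(nd)$ above that threshold. No algorithm does better than $d/\sqrt n$.
The gap comes from the online requirement: when the sample size is fixed in advance,
a modification of averaged gradient descent attains the Newton rate with $\Oc(d)$ memory.
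We also answer negatively a question of Godichon-Baggioni, Portier and Sall\'e:
their averaged masked Newton algorithm need not be efficient when the Hessian is not Lipschitz.
\end{abstract}

\section{Introduction}

Consider the estimation of the minimizer $\theta^*$ of a smooth convex function $F:\R^d\to\R$
from a stream of noisy derivatives.
Write $H=\nabla^2F(\theta^*)$ and let $\varepsilon_i$ be the noise in the $i$-th gradient.
Efficiency of an estimator $\hat\theta_n$ rests on the expansion
\begin{equation}\label{eq:expansion}
\sqrt n\,H(\hat\theta_n-\theta^*)=-\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i+\text{remainder}.
\end{equation}
For the empirical risk minimizer in a regular model, the remainder has order $d/\sqrt n$.
An online estimator with a vanishing remainder can replace this minimizer in asymptotic inference.
Tracking the empirical minimizer in one pass is one of the original motivations
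for second-order stochastic algorithms \citep{bottou2005}.

The masked Stochastic Newton Algorithm (mSNA) of \citet{gps2026} reads a few random columns of each Hessian sample.
It is asymptotically efficient, and one pass over $N$ samples can cost as little as $\Oc(Nd)$ operations.
However, averaged stochastic gradient descent (SGD) has these two properties as well
\citep{ruppert1988,polyak1992}, and it reads no Hessian at all.
Better behavior on ill-conditioned problems is the usual argument for Newton methods.
This argument concerns the preconditioner rather than the Hessian samples,
since a preconditioner can also be learned from gradients.

We therefore ask whether the sampled columns allow an accuracy that \emph{no} gradient method can reach.
They do, by polynomial factors in both $n$ and $d$, even when the condition number is bounded.

\paragraph{Related works.}
Expansion \eqref{eq:expansion} for offline estimators in growing dimension
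is studied by \citet{he2000} and \citet{spokoiny2012}.
For stochastic approximation, most results concern particular algorithms.
In fixed dimension, the remainder of averaged SGD with steps $n^{-\alpha}$ is bounded by a multiple of
$n^{1/2-\alpha}+n^{-(1-\alpha)/2}$, which is $n^{-1/6}$ at best; see \citet{gadat2023} for this type of analysis.
The best order we know for a gradient method is $n^{-1/4}$.
It is obtained by Richardson--Romberg extrapolation with a step tuned to the horizon \citep{sheshukova2025}.
ROOT-SGD \citep{li2022} has a comparable second-order term and evaluates each sample at two points.
Other finite-sample comparisons with empirical risk minimization appear in \citet{frostig2015} and \citet{jiang2026}.

\citet{belomestny2026} prove lower bounds on the Gaussian approximation error of averaged SGD.
Among results valid for all algorithms, the closest to ours is that of \citet{foster2019}.
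They show that seeing each sample at a single point costs a logarithmic factor
when the goal is a small gradient of a convex function.
\citet{arjevani2020} study the power of Hessian-vector products in non-convex problems.
We know of no earlier minimax result for the remainder in \eqref{eq:expansion} in an oracle model.

Our algorithms use several classical ideas.
Their common recursion is that of \citet{bather1989}, see also \citet{schwabe1996}, with new gain sequences.
Correcting the mean query point by the mean response goes back to \citet{frees1990}.
Estimation of the slope by perturbed queries is due to \citet{venter1967} and \citet{wei1987},
and we use the spherical perturbations of \citet{flaxman2005}.

Finally, continuity of the Hessian suffices for the efficiency of non-averaged Newton methods \citep{leluc2023}.
\citet{gps2026} ask whether their averaged algorithm can also dispense with the Lipschitz assumption.
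For unconditioned averaged SGD, a counterexample is given by \citet{li2024}.
A different obstruction, caused by fluctuations of the preconditioner, is studied by \citet{an2026}.

\paragraph{Contributions.}
The following table summarizes the main results.
An algorithm is called online when its estimate has to be accurate at every sample size.
\begin{center}
\begin{tabular}{llll}
\hline
Observed per sample & Requirement & Minimax remainder & Threshold\\
\hline
gradient & online & $\min\{d^{5/7}n^{-3/14},\,d^{7/8}n^{-1/4}\}$ & $d^{10/3}$\\
gradient, one Hessian column & online & $d\,n^{-1/2}$ & $d^2$\\
gradient & fixed horizon & $d\,n^{-1/2}$ & $d^2$\\
\hline
\end{tabular}
\end{center}
The first line is sharp up to constants, and the other two up to a factor $\ln n$ in the remainder.
The lower bound in the first line is our main theorem.
It applies to averaging, momentum, extrapolation, adaptive preconditioning and quasi-Newton methods alike,
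provided that each sample yields one gradient.
In fixed dimension, it shows that $n^{-1/4}$ is a barrier for all online gradient methods.
The third line passes this barrier with a one-line change to averaged SGD.
In addition, we settle the question of \citet{gps2026} for every tuning of their averaged algorithm with $\alpha<1$.

\paragraph{Paper Organization.}
Section \ref{sec:framework} describes the oracles and the criterion.
The lower bounds are stated in Section \ref{sec:lower} and the matching algorithms in Section \ref{sec:algo}.
Section \ref{sec:rough} deals with Hessians that are not Lipschitz.
The appendices contain all the proofs.

\section{Framework}\label{sec:framework}

\paragraph{Notations.}
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\norm{\cdot}_{op}$ and $\norm{\cdot}_F$.
For a random vector, $\norm{X}_p=(\E|X|^p)^{1/p}$; for a random matrix, the same notation refers to the operator norm.
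The letters $c,C$ denote positive constants that may change from line to line.
Outside Section \ref{sec:rough} and its proofs, they depend at most on the constant $K$ introduced below.

\paragraph{Problem setting}
At time $n$, an algorithm selects a point $x_n$ using its past observations and its own randomness.
It observes
\[
g_n=\nabla F(x_n)+\varepsilon_n
\]
and returns an estimate $\hat\theta_n$.
We denote by $\F_{n-1}$ the history up to and including the choice of $x_n$.
A \emph{gradient algorithm} observes nothing else, and is otherwise unrestricted.
A \emph{masked algorithm} also observes the column $h_ne_{I_n}$ of a Hessian sample $h_n$.
Here $(e_i)$ is the canonical basis, and $I_n$ is uniform on $\{1,\dots,d\}$ and independent of $(\F_{n-1},h_n)$.
We fix $K\ge2$ and call $\mathcal P_d$ the class of problems satisfying the following conditions.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
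\item\label{A1} \emph{(Curvature).} $F$ is of class $C^2$, $K^{-1}I_d\preceq\nabla^2F\preceq KI_d$, and $|\theta^*|\le K$.
\item\label{A2} \emph{(Gradient Noise).} $\E[e^{\ip{v}{\varepsilon_n}}\mid\F_{n-1}]\le e^{K^2|v|^2/2}$ for all $v\in\R^d$.
\item\label{A3} \emph{(Lipschitz Hessian).} $\norm{\nabla^2F(x)-\nabla^2F(y)}_{op}\le K|x-y|$ for all $x,y$.
\item\label{A4} \emph{(Hessian Samples).} $h_n$ is symmetric, $\norm{h_n}_{op}\le K$, and $\E[h_n\mid\F_{n-1}]=\nabla^2F(x_n)$.
\end{enumerate}
By \ref{A2}, the noise is a martingale difference sequence with $\E[|\varepsilon_n|^4\mid\F_{n-1}]\le Cd^2$.
We measure the remainder in \eqref{eq:expansion} by
\[
R_n\coloneqq\frac{\norm{D_n}_2}{\sqrt n},\qquad
D_n\coloneqq nH(\hat\theta_n-\theta^*)+\Xi_n,\qquad
\Xi_n\coloneqq\sum_{i=1}^n\varepsilon_i .
\]
In fixed dimension, if $R_n\to0$ and $\Xi_n/\sqrt n$ converges to $\mathcal N(0,\Gamma)$,
then $\sqrt n(\hat\theta_n-\theta^*)$ has the efficient limit $\mathcal N(0,H^{-1}\Gamma H^{-1})$.

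\paragraph{In practice}
Our lower bounds only use \emph{Gaussian problems}:
the $\varepsilon_i$ are i.i.d.\ $\mathcal N(0,I_d)$ and $h_n=\nabla^2F(x_n)$.
They correspond to the sample losses $F(\theta)+\ip{\varepsilon_i}{\theta}$.
The empirical risk minimizer $\theta_n^{\rm erm}$ then solves $\nabla F(\theta)=-\Xi_n/n$,
and \ref{A1} and \ref{A3} give
\[
\Big|R_n-\sqrt n\,\norm{H(\hat\theta_n-\theta^{\rm erm}_n)}_2\Big|\le Cd/\sqrt n .
\]
So for $n\gg d^2$, the condition $R_n\to0$ means that $\hat\theta_n$ minimizes the summed loss up to $o(1)$ in expectation.
This is the precision required, for instance, by likelihood ratio statistics.

\section{Lower Bounds}\label{sec:lower}

For $t\ge d$, define
\begin{equation}\label{eq:J}
J(t)\coloneqq\min\Big\{(t/d)^{2/7},\,(t/\sqrt d)^{1/4}\Big\},\qquad
\rho(t,d)\coloneqq\frac{dJ(t)}{\sqrt t}=\min\Big\{\frac{d^{5/7}}{t^{3/14}},\,\frac{d^{7/8}}{t^{1/4}}\Big\}.
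\end{equation}
The first term is the smaller one when $t\le d^{9/2}$, which is equivalent to $J(t)\le d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $N\ge d\ge1$,
every gradient algorithm, even one that depends on $N$, satisfies
\[
\max_{N\le n\le2N}\ \sup_{\mathcal P_d}R_n\ \ge\ c\,\rho(N,d).
\]
\end{theorem}

The proof shows that a smaller remainder would impose incompatible demands on the query points.
They must stay close to $\theta^*$, because otherwise an undetectable cubic term in $F$ biases the gradients.
Such points reveal $H$ in few directions.
In the other directions the algorithm cannot apply $H^{-1}$ to the accumulated noise,
so it has to cancel this noise through the position of its queries.
To follow a random walk at all times between $N$ and $2N$, the queries must then move far from $\theta^*$.

The second bound applies to all the algorithms considered in this paper.

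\begin{theorem}\label{thm:universal}
There are absolute constants $c,C$ such that $\sup_{\mathcal P_d}R_n\ge c\,d/\sqrt n$ whenever $n\ge Cd$.
This holds for every algorithm, even if it knows $n$ and observes the exact Hessians $\nabla^2F(x_i)$.
\end{theorem}

\section{Algorithms}\label{sec:algo}

\subsection{A Common Recursion}

Set $\Lambda=6K$, $t_0=\lceil36K^4\rceil d$ and $t_k=t_0+k$.
Given positive numbers $(\kappa_k)_{k\ge0}$, let $\eta_k=\kappa_k/t_k$.
Starting from $x_1=0$, define
\begin{equation}\label{eq:rec}
\bar x_k\coloneqq\frac1{t_k}\sum_{i=1}^kx_i,\qquad G_k\coloneqq\sum_{i=1}^kg_i,\qquad
x_{k+1}\coloneqq\bar x_k-\eta_kG_k .
\end{equation}
The sequence $(\kappa_k)$ is \emph{admissible} if $\kappa_0\ge\Lambda$ and, at every index where it is defined,
\[
\eta_k\le1/K\qquad\text{and}\qquad 0\le\kappa_k/\kappa_{k-1}-1\le\eta_k/\Lambda .
\]
Our estimators have the form
\begin{equation}\label{eq:est}
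\hat\theta=\bar x_k-v_k/t_k,
\end{equation}
where $v_k$ approximates $H^{-1}G_k$.
Some oracle calls may be spent on computing $v_k$.
The index $k$ counts only the calls made by \eqref{eq:rec}, while $n$ and $\Xi_n$ include all calls.
Let $\Delta_i=\nabla F(x_i)-H(x_i-\theta^*)$.

\begin{proposition}\label{prop:main}
Assume \ref{A1} and \ref{A2}, and let $(\kappa_k)$ be admissible. Then
\begin{equation}\label{eq:moments}
\norm{x_k-\theta^*}_4+\norm{x_{k+1}-\theta^*}_4\le C\sqrt{d\eta_k},\qquad \norm{G_k}_4\le C\sqrt{d/\eta_k}.
\end{equation}
If \eqref{eq:est} is returned at a deterministic time $n$ with $k\le n\le Ct_k$, then
\begin{equation}\label{eq:D}
\norm{D_n}_2\le C\Big(\norm{G_k-Hv_k}_2+\sum_{i=1}^k\norm{\Delta_i}_2+d+\sqrt{d(n-k)}\Big).
\end{equation}
Under \ref{A3}, moreover, $\norm{\Delta_i}_2\le Cd\eta_i$.
\end{proposition}

\subsection{A Masked Newton Algorithm}

Take $\kappa_k=\Lambda$, for which \eqref{eq:rec} is plain SGD.
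When $k\in\{d,2d,4d,\dots\}$, let $\hat H$ be the symmetric part of
$\frac dk\sum_{i\le k}h_ie_{I_i}e_{I_i}^T$ and set
\begin{equation}\label{eq:inverse}
A\coloneqq\hat H^{-1}\quad\text{if }\hat H\succeq I_d/(2K),\qquad A\coloneqq0\quad\text{otherwise}.
\end{equation}
The output is refreshed at each multiple $k$ of $d$, using \eqref{eq:est} with $v_k=AG_k$ and the latest $A$.

\begin{theorem}\label{thm:newton}
This masked algorithm satisfies $\sup_{\mathcal P_d}R_n\le Cd\ln(2n)/\sqrt n$ for all $n\ge d$.
\end{theorem}

\subsection{An Optimal Online Gradient Algorithm}

Take $\kappa_k=\Lambda J(t_k)$.
We split the iterations into epochs $T\le t_k<2T$, with $T\in\{t_0,2t_0,4t_0,\dots\}$, and write $J=J(T)$.
The vector $v_k$ is computed from additional gradients, and the previous estimate is returned while this is in progress.

\paragraph{Epochs with $T\le d^{9/2}$.}
Here $H^{-1}$ is only applied to the vectors that are needed, through a routine $\mathrm{Solve}(w,b)$.
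If $b<d$, the routine returns $0$.
Otherwise, write $w=|w|e$ with $|e|=1$, and let $s=(d/b)^{1/4}$.
The routine runs $\lceil b\rceil$ steps of \eqref{eq:rec} with $\kappa_k=\Lambda$ on $F$,
and as many on $F-s\ip{e}{\cdot}$.
If $y$ and $y'$ are the two final points, it returns $|w|(y'-y)/s$.

Let $j$ be the power of two in $(T/(2J),T/J]$, and cut the epoch into blocks of length $j$.
At the beginning of a block, call $\mathrm{Solve}(G_k,dJ)$.
Whenever a dyadic subinterval of the block of length $j2^{-l}$, $l\ge1$, is completed,
call $\mathrm{Solve}(w,dJ2^{-3l/2})$ on the sum $w$ of its gradients.
Each $G_k$ is its value at the beginning of the block plus at most one such sum for each $l$.
We let $v_k$ be the sum of the corresponding outputs.

\paragraph{Epochs with $T>d^{9/2}$.}
Here the whole matrix is estimated, once at the beginning of the epoch.
Let $x$ be the next query point, $r=(\sqrt d/J)^{1/2}$ and $M=\lceil dJ^2\rceil$.
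Draw $u_1,\dots,u_M$ independently and uniformly on the unit sphere, and observe gradients $g'_i$ at $x+ru_i$.
Let $\hat H$ be the symmetric part of $\frac d{rM}\sum_ig_i'u_i^T$.
Define $A$ by \eqref{eq:inverse} and use $v_k=AG_k$ throughout the epoch.

\begin{theorem}\label{thm:gradient}
This gradient algorithm satisfies $\sup_{\mathcal P_d}R_n\le C\rho(n,d)$ for all $n\ge d$.
\end{theorem}

Theorems \ref{thm:lower}, \ref{thm:newton} and \ref{thm:gradient} give the announced thresholds.

\begin{corollary}
Let $N\to\infty$ and $d=d_N\le N$.
There exist gradient algorithms with $\max_{N\le n\le2N}\sup_{\mathcal P_d}R_n\to0$
if and only if $N/d^{10/3}\to\infty$.
The masked Newton algorithm has this property as soon as $N/(d\ln N)^2\to\infty$.
\end{corollary}

\subsection{An Averaged Version for a Fixed Horizon}

Suppose now that only the estimate at a known time $N$ matters.
For $0\le k\le N$, take
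\begin{equation}\label{eq:bridge}
\eta_k=\frac{\Lambda}{t_0+k}+\frac{\Lambda}{t_0+N-k},\qquad\hat\theta_N=\bar x_N .
\end{equation}
By \eqref{eq:increment} below, the recursion becomes
\[
x_{k+1}=x_k-\eta_kg_k+\frac{x_k-\bar x_k}{t_0+N-k}.
\]
The steps decrease and then increase again, and the iterate is pushed away from its own average.
As a result, $G_k$ is steered back to zero like a Brownian bridge,
and no Newton correction is needed at time $N$.

\begin{theorem}\label{thm:bridge}
For $N\ge d$, this gradient algorithm satisfies $\sup_{\mathcal P_d}R_N\le Cd\ln(2N)/\sqrt N$.
\end{theorem}

\subsection{Discussion on the Computational Complexity}

As in \citet{gps2026}, we count $\Oc(d)$ operations for a gradient or a Hessian column.
The masked algorithm spends $\Oc(d)$ per sample, $\Oc(d^2)$ every $d$ samples, and $\Oc(d^3)$ at each doubling time.
Its total cost is $\Oc(nd+d^3\ln(2n/d))$, which is $\Oc(nd)$ for $n\ge d^2\ln(2d)$.
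The fixed-horizon algorithm needs $\Oc(Nd)$ operations and $\Oc(d)$ memory.

\section{Hessians That Are Not Lipschitz}\label{sec:rough}

In this section the problem is fixed, and constants may depend on it and on the tuning.
Two of our algorithms remain efficient without \ref{A3}.

\begin{proposition}\label{prop:rough}
Under \ref{A1}, \ref{A2} and \ref{A4}, the estimators of Theorems \ref{thm:newton} and \ref{thm:bridge}
(the latter with $N=n$) satisfy $R_n\to0$.
If $\nabla^2F$ is $\beta$-H\"older with $0<\beta<1$, they satisfy $R_n=\Oc(n^{-\beta/2})$.
\end{proposition}

The averaged mSNA of \citet{gps2026} does not share this property.
In dimension one, with $g_n$ and $h_n$ evaluated at $\theta_{n-1}$, it reads
\[
\theta_n=\theta_{n-1}-\alpha_n(A_{n-1}+\nu_n)g_n,\qquad
A_n=(1-\gamma_nh_n)^2A_{n-1}+2\gamma_n,\qquad
\bar\theta_n=\frac{\sum_{k\le n}\omega_k\theta_k}{\sum_{k\le n}\omega_k},
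\]
except that $A_n=A_{n-1}$ when $\gamma_n|h_n|>1/2$.
The steps are $\alpha_n=c_\alpha/(n^\alpha+c'_\alpha)$ and $\gamma_n=c_\gamma/(n^\gamma+c_\gamma')$ with $\alpha,\gamma\in(1/2,1)$.
Moreover $\nu_n=\nu n^{\alpha-1}$ and $\omega_k=(\ln(k+1))^\tau$ with $\nu,\tau\ge0$,
and $\theta_0$ and $A_0>0$ are deterministic.

\begin{theorem}\label{thm:msna}
Let $\beta\in(0,1]$, and define $F$ by $F(0)=F'(0)=0$ and
$F''(x)=1+\frac12\operatorname{sign}(x)\min\{|x|^\beta,1\}$.
Let the gradient noise be i.i.d.\ $\mathcal N(0,1)$ and the Hessian samples exact.
Unless $\gamma=\alpha$ and $c_\alpha=2\beta c_\gamma$, the estimator $\bar\theta_n$ satisfies, for large $n$,
\[
R_n\ge c\big(n^{(1-\alpha(1+\beta))/2}+n^{-(1-\alpha)/2}\big)\ge c\,n^{-\beta/(4+2\beta)} .
\]
If in addition $\beta<(1-\alpha)/\alpha$, the sequence $\sqrt n(\bar\theta_n-\theta^*)$ is not tight.
\end{theorem}

These problems satisfy assumptions (A1)--(A5) of \citet{gps2026}.
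A given tuning excludes at most one value of $\beta$, so their question has a negative answer for every tuning.

\section*{Conclusion}

A single Hessian column per sample gives an online algorithm the remainder $d/\sqrt n$ of the empirical risk minimizer,
up to a logarithm and at the cost of a gradient method.
No online processing of the gradients alone can reproduce this:
it needs $d^{10/3}$ samples instead of about $d^2$, and its remainder decays like $n^{-1/4}$ at best.
The advantage disappears when the horizon is fixed.

\paragraph{Limitations and Future Work:}
Our criterion is the Euclidean norm of the remainder.
Weaker criteria, such as the ratio of mean squared errors or the law of one coordinate, may have smaller thresholds.
Theorem \ref{thm:lower} does not cover algorithms that differentiate the same sample at two points,
since these can simulate a Hessian-vector product.
Finally, $K$ is treated as a constant.
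The optimal dependence on the condition number, and on Hessian samples whose norm grows with $d$, remains to be determined.

\appendix
\section{Proofs}

For $t\ge d$ and $J=J(t)\ge1$, define $r=r(t)>0$ by $r^2=\sqrt{\min\{J,d\}}/J$.
In both cases of \eqref{eq:J}, we have
\begin{equation}\label{eq:scales}
J^{-1}\le r^2\le1,\qquad t=dJ^3/r^2,\qquad r\sqrt{dt/J}=dJ .
\end{equation}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $J=J(N)$, $r=r(N)$, $J_*=\min\{J,d\}$ and $L=dJ/r=\sqrt{dN/J}$.
Suppose that, for some $\delta\in(0,1]$,
\begin{equation}\label{eq:hyp}
\norm{D_n}_2\le\delta dJ\quad\text{for all $n\in[N,2N]$ and all Gaussian problems in $\mathcal P_d$}.
\end{equation}
It suffices to prove that $\delta\ge c$. All constants in this proof are absolute.

\paragraph{A random objective.}
For $u\in\R^d$ and a symmetric matrix $B$, let
\[
F(x)=\tfrac12|x|^2+\ip ux\,p(x)+\tfrac12\ip x{Bx}\,q(x),\qquad
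p(x)=\frac{|x|^2}{1+J|x|^2},\qquad q(x)=\frac1{1+|x|^2/r^2}.
\]
The second and third derivatives of $\ip ux|x|^2/(1+|x|^2)$ and of $\ip x{Bx}/(1+|x|^2)$
have operator norms at most $C|u|$ and $C\norm B_{op}$ respectively,
as one sees by differentiating along lines and polarizing.
Rescaling, and using $J\ge1\ge r$, we find $c_0\in(0,1)$ with the following property.
On the set $\mathcal V=\{|u|\le c_0,\ \norm B_{op}\le c_0r\}$,
the Hessian of $F$ is $1$-Lipschitz and its spectrum lies in $[1/2,3/2]$.
The Gaussian problem then belongs to $\mathcal P_d$, with $\theta^*=0$ and $H=I_d+B$.

Let $\sigma=c_0/300$.
Draw $u\sim\mathcal N(0,\sigma^2I_d/d)$ and, independently, $B=\sigma r(W+W^T)/(2\sqrt d)$,
where $W$ has i.i.d.\ standard Gaussian entries.
On the space of symmetric matrices with the Frobenius product, $B$ has covariance $(\sigma^2r^2/d)\,\mathrm{Id}$.
Since $\E\norm W_{op}\le2\sqrt d$, Markov's inequality gives $\PP(\mathcal V^c)\le0.01$.
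We run the algorithm whatever the value of $(u,B)$, and we always set $D_n=n(I_d+B)\hat\theta_n+\Xi_n$.

Differentiating $F$, we get $g_k=x_k+U_ku+P_kBy_k+\varepsilon_k$, where
\[
U_k=p(x_k)I_d+\frac{2x_kx_k^T}{(1+J|x_k|^2)^2},\qquad
P_k=I_d-\frac{q(x_k)x_kx_k^T}{r^2},\qquad y_k=q(x_k)x_k .
\]
Note that $p(x_k)I_d\preceq U_k\preceq3p(x_k)I_d$ and $0\preceq P_k\preceq I_d$. Eliminating the noise,
\begin{equation}\label{eq:affine}
D_n=n(I_d+B)\hat\theta_n+\sum_{k\le n}(g_k-x_k-U_ku-P_kBy_k).
\end{equation}
By the data at time $n$ we mean $g_1,\dots,g_n$ and the randomness of the algorithm.
The data determine the query points, and the likelihood is proportional to
$\exp(-\frac12\sum_{k\le n}|g_k-x_k-U_ku-P_kBy_k|^2)$.
Hence, given the data and one of the parameters $u,B$, the other one is Gaussian.
By \eqref{eq:affine}, so is $D_n$; let $\Sigma$ be its conditional covariance.
For $n\in[N,2N]$, \eqref{eq:hyp} gives $\PP(\mathcal V,\,|D_n|>10\delta dJ)\le0.01$.
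Applying Lemma \ref{lem:ball} conditionally with $s=1/200$, we conclude that
\begin{equation}\label{eq:post}
\PP\big(\sqrt{\Tr\Sigma}>2000\,\delta dJ\big)\le0.03 .
\end{equation}

\paragraph{Step 1: the queries stay close to the minimizer.}
Take $n=2N$ and condition on $B$. Let $S=\sum_{k\le2N}p(x_k)$.
Since $p\le1/J$, the conditional precision of $u$ is
\[
\frac d{\sigma^2}I_d+\sum_kU_k^2\preceq\Big(\frac d{\sigma^2}+\frac{9S}J\Big)I_d .
\]
As $\sum_kU_k\succeq SI_d$, it follows that $\Tr\Sigma\ge dS^2/(d/\sigma^2+9S/J)$.
Outside the event in \eqref{eq:post}, the ratio $s=S/(dJ)$ therefore satisfies $s^2\le C\delta^2(1+s)$, and so $s\le C\delta$.

Set $z_k=\min\{J|x_k|^2,1\}$, which is at most $2Jp(x_k)$.
We obtain an event $\mathcal G\subset\mathcal V$ of probability at least $0.96$ on which $\sum_{k\le2N}z_k\le C\delta dJ^2$.
Since $|y_k|\le\min\{|x_k|,r\}$ and $r^2\ge1/J$, we have
\[
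|y_k|^2\le r^2z_k,\qquad \norm{I_d-P_k}_{op}|y_k|\le rz_k,\qquad |y_k|\le\sqrt{z_k/J}+rz_k .
\]
We sum over $k\le2N$, using the Cauchy--Schwarz inequality for the last bound and $\sqrt{NdJ}=JL=dJ^2/r$.
On $\mathcal G$, this yields
\begin{equation}\label{eq:design}
\sum_k|y_k|^2\le C\delta r^2dJ^2,\qquad
\sum_k\norm{I_d-P_k}_{op}|y_k|\le C\delta rdJ^2,\qquad
\sum_k|y_k|\le C\sqrt\delta\,JL .
\end{equation}

\paragraph{Step 2: the queries cancel the noise in most directions.}
Let $Q=\sum_{k\le2N}y_ky_k^T$.
Let $E$ be the span of its eigenvectors with eigenvalues larger than $d/r^2$,
and let $\Pi$ be the orthogonal projection onto $E^\perp$.
On $\mathcal G$,
\[
\dim E\le r^2\Tr(Q)/d\le C\delta r^4J^2=C\delta J_* .
\]
We may assume that $C\delta\le1/2$ here, so that $\dim E^\perp\ge d/2$.

Fix $n\in[N,2N]$ and condition on $u$. The part of \eqref{eq:affine} that depends on $B$ is
\begin{equation}\label{eq:Bpart}
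Bw_n+\sum_{k\le n}(I_d-P_k)By_k,\qquad w_n\coloneqq n\hat\theta_n-\sum_{k\le n}y_k .
\end{equation}
The conditional precision $\mathcal A$ of $B$ satisfies, for symmetric $V$,
\[
\ip V{\mathcal AV}_F=\frac d{\sigma^2r^2}\norm V_F^2+\sum_{k\le n}|P_kVy_k|^2
\le\frac d{\sigma^2r^2}\norm V_F^2+\Tr(VQV).
\]
The next bounds are algebraic inequalities for $\mathcal A$, valid on each trajectory in $\mathcal G$.
It is thus harmless that $E$ depends on later queries.

Write $\Pi w_n=|\Pi w_n|v$ with $v$ a unit vector of $E^\perp$.
For a unit vector $e\in E^\perp$, let $V=ev^T+ve^T$ and $V'=(ew_n^T+w_ne^T)/2$.
Then $\ip{V'}V_F=|\Pi w_n|(1+\ip ev^2)$.
Moreover $\norm V_F\le2$ and the range of $V$ lies in $E^\perp$, so $\ip V{\mathcal AV}_F\le8d/(\sigma r)^2$.
By the Cauchy--Schwarz inequality,
\[
e^T\operatorname{Cov}(Bw_n)\,e=\ip{V'}{\mathcal A^{-1}V'}_F
\ge\frac{\ip{V'}V_F^2}{\ip V{\mathcal AV}_F}\ge\frac{\sigma^2r^2}{8d}|\Pi w_n|^2 ,
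\]
where $\operatorname{Cov}$ is the conditional covariance.
Summing over an orthonormal basis of $E^\perp$ gives $\Tr\operatorname{Cov}(Bw_n)\ge\sigma^2r^2|\Pi w_n|^2/16$.

Each map $B\mapsto(I_d-P_k)By_k$ has rank at most one and norm at most $\norm{I_d-P_k}_{op}|y_k|$.
Also, $\mathcal A^{-1}\preceq(r^2/d)\,\mathrm{Id}$.
By \eqref{eq:design}, the centered sum in \eqref{eq:Bpart} therefore has conditional $L^2$ norm at most
$C\delta r^2\sqrt dJ^2=C\delta\sqrt{dJ_*}\,J\le C\delta dJ$.
The triangle inequality now gives
\[
\sigma r|\Pi w_n|/4\le\sqrt{\Tr\Sigma}+C\delta dJ\quad\text{on }\mathcal G .
\]
Together with \eqref{eq:hyp} and \eqref{eq:post}, this shows that
\begin{equation}\label{eq:track}
|\Pi w_n|\le C\delta L\qquad\text{and}\qquad|D_n|\le10\delta L
\end{equation}
on $\mathcal G$, apart from an event of probability at most $0.04$ that depends on $n$.

\paragraph{Step 3: this cancellation cannot be maintained.}
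Let $m=\lfloor J\rfloor$, $j=\lfloor N/m\rfloor$ and $n_b=N+bj$ for $0\le b\le m$.
The vectors $\zeta_b=\Xi_{n_b}-\Xi_{n_{b-1}}$, $1\le b\le m$, are independent with law $\mathcal N(0,jI_d)$.
Let $\mathcal G_b\subset\mathcal G$ be the event where \eqref{eq:track} holds at both $n_{b-1}$ and $n_b$.
Its probability is at least $0.88$.
On $\mathcal V$ we have $w_n=H^{-1}(D_n-\Xi_n)-\sum_{k\le n}y_k$.
Taking the difference between the two times, we get on $\mathcal G_b$
\begin{equation}\label{eq:block}
\tfrac12|\zeta_b|\le|H^{-1}\zeta_b|\le C\delta L+\sum_{n_{b-1}<k\le n_b}|y_k|+|(I_d-\Pi)H^{-1}\zeta_b| .
\end{equation}
H\"older's inequality and $\E|\zeta_b|^4\le3(dj)^2$ give $\E|\zeta_b|\ge\sqrt{dj/3}$. Hence
\[
\E[|\zeta_b|\mathbf 1_{\mathcal G_b}]\ge\big(3^{-1/2}-\sqrt{0.12}\big)\sqrt{dj}\ge cL .
\]
Let $Z$ be the matrix with columns $\zeta_b$, for which $\E\norm Z_{op}\le\sqrt j(\sqrt d+\sqrt m)$.
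On $\mathcal G$, the sum over $b$ of the last term of \eqref{eq:block} is at most $2\sqrt{m\dim E}\,\norm Z_{op}$.
Its expectation on $\mathcal G$ is therefore at most
\[
C\sqrt{\delta NJ_*}\,(\sqrt d+\sqrt J)\le C\sqrt{\delta NdJ}=C\sqrt\delta\,JL .
\]
We multiply \eqref{eq:block} by $\mathbf 1_{\mathcal G_b}$, sum over $b$, take expectations and use \eqref{eq:design}.
The result is $cJL\le C\sqrt\delta\,JL$, so $\delta$ is bounded below. \qed

\subsection{Proof of Theorem \ref{thm:universal}}

Fill a symmetric array of size $d\times d\times d$ with independent signs, one for each unordered triple of indices.
The value of the associated trilinear form at three fixed unit vectors is sub-Gaussian with variance proxy at most $6$.
A union bound over a $1/6$-net of the sphere shows that its operator norm is at most $C\sqrt d$ for some choice of signs.
After normalization, we obtain a symmetric form $\mathcal T$ with $\norm{\mathcal T}_{op}\le1$ and $\norm{\mathcal T}_F\ge cd$.
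We write $\mathcal T(x,y)$ for the vector $\mathcal T(x,y,\cdot)$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.
For a small absolute constant $c_0$, the function
$F_0(x)=\frac12|x|^2+\frac{c_0}6\chi(|x|^2)\mathcal T(x,x,x)$
has a $1$-Lipschitz Hessian with spectrum in $[1/2,3/2]$.
Consider the Gaussian problem with $F=F_0-\ip z\cdot$, where $z\sim\mathcal N(0,I_d/n)$.
The Hessians carry no information on $z$, and observing $g_k$ amounts to observing $z-\varepsilon_k$.
Given the data, $z=Y/2+\zeta/\sqrt{2n}$, where $Y=z-\Xi_n/n$ is known and $\zeta$ is standard Gaussian.

The event $\mathcal G$ on which $|z|$ and $|\Xi_n|/n$ are at most $40\sqrt{d/n}$ has probability at least $1-1/800$.
On this event $|\theta^*|\le2|z|\le1$ if $n\ge Cd$, so the problem belongs to $\mathcal P_d$.
Moreover $z=\theta^*+\frac{c_0}2\mathcal T(\theta^*,\theta^*)$, which gives $D_n=\Phi(\theta^*)$ with
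\[
\Phi(x)=n\big(\hat\theta_n-Y+c_0\mathcal T(x,\hat\theta_n)-\tfrac{c_0}2\mathcal T(x,x)\big).
\]
On $\mathcal G\cap\{|D_n|\le d\}$ we have $|\hat\theta_n|\le C\sqrt{d/n}$ and $|z-\theta^*|\le Cd/n$.
Consequently $|D_n-\Phi(z)|\le Cd\sqrt{d/n}$ there.

Given the data, $\Phi(z)$ is a polynomial of degree two in $\zeta$, with quadratic part $-\frac{c_0}4\mathcal T(\zeta,\zeta)$.
Its conditional second moment is thus at least $c_0^2\norm{\mathcal T}_F^2/8$.
By Gaussian hypercontractivity, its conditional $L^4$ norm is at most three times its $L^2$ norm.
The Paley--Zygmund inequality then gives $\PP(|\Phi(z)|\ge c_1d)\ge1/324$ for some absolute $c_1\in(0,1)$.
If $n\ge Cd$ with $C$ large enough, it follows that $\PP(\mathcal G,\,|D_n|\ge c_1d/2)\ge1/324-1/800$.
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:main}}

We only use $|\theta^*|\le2K$, which will be needed for the routine Solve.
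By \eqref{eq:rec}, we have $t_kx_{k+1}-t_{k-1}x_k=x_k-\kappa_kg_k-(\kappa_k-\kappa_{k-1})G_{k-1}$
and $\kappa_{k-1}G_{k-1}=t_k(\bar x_k-x_k)$. Therefore
\begin{equation}\label{eq:increment}
x_{k+1}=x_k-\eta_kg_k+(\kappa_k/\kappa_{k-1}-1)(x_k-\bar x_k).
\end{equation}
We show by induction that $\norm{x_k-\theta^*}_4\le a\sqrt{d\eta_k}$,
for a constant $a\ge2K\sqrt{t_1/d}$ that depends only on $K$. The case $k=1$ is clear.
View $\bar x_k$ as the mean of $t_0$ zeros followed by $x_1,\dots,x_k$.
As $(\kappa_k)$ is non-decreasing, the $t$-th of these points is within $a\sqrt{d\kappa_k/t}$ of $\theta^*$ in $L^4$.
Hence $\norm{\bar x_k-\theta^*}_4\le2a\sqrt{d\eta_k}$.

By \ref{A1}, $|x_k-\theta^*-\eta_k\nabla F(x_k)|\le(1-\eta_k/K)|x_k-\theta^*|$.
The conditional mean of $x_{k+1}-\theta^*$ thus has $L^4$ norm at most
$(1-\eta_k/K+3\eta_k/\Lambda)a\sqrt{d\eta_k}=(1-\eta_k/(2K))a\sqrt{d\eta_k}$.
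For $a$ large enough, Lemma \ref{lem:smooth} gives
\[
\norm{x_{k+1}-\theta^*}_4^2\le\Big(1-\frac{\eta_k}{2K}\Big)a^2d\eta_k+Cd\eta_k^2
\le\Big(1-\frac{\eta_k}{4K}\Big)a^2d\eta_k .
\]
Since $\eta_{k+1}\ge(1-1/t_k)\eta_k\ge(1-\eta_k/\Lambda)\eta_k$, the induction is complete.
With $G_k=(\bar x_k-x_{k+1})/\eta_k$, we obtain \eqref{eq:moments}.

Let $\Xi'$ be the sum of the noises in the $k$ calls of the recursion.
From $g_i=H(x_i-\theta^*)+\Delta_i+\varepsilon_i$ and \eqref{eq:est}, we get
\[
D_n=\frac n{t_k}\Big(G_k-Hv_k-\sum_{i\le k}\Delta_i-t_0H\theta^*\Big)+\Big(1-\frac n{t_k}\Big)\Xi'+(\Xi_n-\Xi').
\]
We have $\norm{\Xi'}_2\le C\sqrt{dt_k}$, $\norm{\Xi_n-\Xi'}_2\le C\sqrt{d(n-k)}$ and $|t_k-n|\le t_0+n-k\le Ct_k$.
This gives \eqref{eq:D}. Finally, \ref{A3} implies $|\Delta_i|\le K|x_i-\theta^*|^2$. \qed

\subsection{Proof of Theorem \ref{thm:newton}}

The constant sequence $\kappa_k=\Lambda$ is admissible. Any matrix $A$ defined by \eqref{eq:inverse} satisfies
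\begin{equation}\label{eq:invbound}
\norm{I_d-HA}_{op}\le\min\{2K\norm{\hat H-H}_{op},\,1+2K^2\}.
\end{equation}
Indeed, either $I_d-HA=(\hat H-H)A$, or $A=0$ and $\norm{\hat H-H}_{op}\ge1/(2K)$.

The matrices $Y_i=d\,h_ie_{I_i}e_{I_i}^T-\nabla^2F(x_i)$ are martingale differences with $\norm{Y_i}_{op}\le2Kd$.
Averaging first over $I_i$, we see that $\E[Y_iY_i^T\mid\F_{i-1}]$ and $\E[Y_i^TY_i\mid\F_{i-1}]$ are at most $K^2dI_d$.
We use the matrix Freedman inequality \citep[Corollary 1.3]{tropp2011}.
It states that a $d\times d$ martingale started at zero, with increments of norm at most $b$
and both predictable variations of norm at most $v$,
has norm at least $s$ with probability at most $2d\exp(-s^2/(2v+2bs/3))$.
Integrating this tail gives
\[
\Big\|\frac1k\sum_{i\le k}Y_i\Big\|_4\le C\Big(\sqrt{\frac{d\ln(2d)}k}+\frac{d\ln(2d)}k\Big).
\]
By \ref{A3} and \eqref{eq:moments}, we also have $k^{-1}\sum_{i\le k}\norm{\nabla^2F(x_i)-H}_4\le C\sqrt{d/k}$.

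The matrix in use at time $n$ was computed from at least $n/2$ samples.
Using the second bound in \eqref{eq:invbound} when $n\le d\ln(2d)$, we get
$\norm{I_d-HA}_4\le C\sqrt{d\ln(2d)/n}$ in all cases.
For $k=d\lfloor n/d\rfloor$ we have $\norm{G_k}_4\le C\sqrt{dn}$,
so $\norm{G_k-HAG_k}_2\le Cd\sqrt{\ln(2d)}$.
Since $\sum_{i\le k}\eta_i\le C\ln(2n)$ and $n-k<d$, the theorem follows from \eqref{eq:D}. \qed

\subsection{Proof of Theorem \ref{thm:gradient}}

For $d\le t\le t'$, we have $(t'/t)^{1/4}\le J(t')/J(t)\le(t'/t)^{2/7}$.
Thus $0\le\kappa_k/\kappa_{k-1}-1\le1/t_k\le\eta_k/\Lambda$.
Also $\eta_k\le\Lambda t_0^{-5/7}\le1/K$, so the sequence is admissible.
The same growth bounds give $\sum_{i\le k}\eta_i\le CJ(t_k)$.

Next we count the additional calls.
A block uses at most $CdJ\sum_{l\ge0}2^{l}2^{-3l/2}\le CdJ$ of them, and an epoch contains at most $2J+1$ blocks.
An epoch of either kind therefore uses at most $CdJ^2$ additional calls.
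Summing over epochs, the index $k$ of the estimate returned at time $n$ satisfies $n-k\le CdJ(t_k)^2\le Ct_k$.
Moreover $t_k\le Cn$ for $n\ge d$.
By \eqref{eq:D}, it remains to prove that, in each epoch,
\begin{equation}\label{eq:goal}
\norm{G_k-Hv_k}_2\le CdJ=Cr\sqrt{dT/J},\qquad r=r(T).
\end{equation}
Within the epoch, \eqref{eq:moments} gives $\norm{G_k}_4\le C\sqrt{dT/J}$.

\paragraph{The case $T\le d^{9/2}$.}
Here $r=J^{-1/4}$.
We first show that, conditionally on the past, the output of $\mathrm{Solve}(w,b)$
is within $C|w|(d/b)^{1/4}$ of $H^{-1}w$ in $L^2$.
This is clear if $b<d$.
Otherwise $s\le1$, and the minimizer $\theta_s$ of $F-s\ip e\cdot$ satisfies $|\theta_s-\theta^*|\le Ks$.
In particular $|\theta_s|\le2K$, and \ref{A3} gives $|\theta_s-\theta^*-sH^{-1}e|\le Cs^2$.
By \eqref{eq:moments}, $y$ and $y'$ are within $C\sqrt{d/b}=Cs^2$ of $\theta^*$ and $\theta_s$ in $L^2$.
Multiplying by $|w|/s$ proves the claim.

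The sum $w$ of $j'\le j$ consecutive gradients of the epoch satisfies
$\norm w_2\le C\sqrt{dj'}+Cj'\sqrt{dJ/T}\le C\sqrt{dj'}$.
Adding the errors of the calls that make up $v_k$, we obtain
\[
\norm{G_k-Hv_k}_2\le C\sum_{l\ge0}\sqrt{dj2^{-l}}\,\big(2^{3l/2}/J\big)^{1/4}
\le Cr\sqrt{dT/J}\,\sum_{l\ge0}2^{-l/8},
\]
which is \eqref{eq:goal}.

\paragraph{The case $T>d^{9/2}$.}
Here $r(T)$ is the radius used by the algorithm, and $d/\sqrt M\le r^2$.
By \eqref{eq:moments} and \eqref{eq:scales}, $\norm{x-\theta^*}_4\le C\sqrt{dJ/T}\le Cr$.
Given $x$, the matrices $\frac dr\nabla F(x+ru_i)u_i^T$ are i.i.d.
By the divergence theorem, their mean is the average of $\nabla^2F$ over the ball of center $x$ and radius $r$.
This mean is within $Cr$ of $H$ in $L^4$.
Their Frobenius norms are at most $Kd(1+|x-\theta^*|/r)$.
By Lemma \ref{lem:smooth}, their empirical mean thus deviates from their mean by at most $Cd/\sqrt M\le Cr$ in $L^4$.

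It remains to control $W=\sum_{i\le M}\varepsilon'_iu_i^T$, where $\varepsilon'_i$ is the noise in $g'_i$.
Let $e,e'$ be unit vectors.
The even moments of $\ip{u_i}{e'}$ are at most those of $\mathcal N(0,1/d)$,
so $\E\exp(\lambda\ip{u_i}{e'}^2)\le\exp(2\lambda/d)$ for $0\le\lambda\le d/4$.
Take $s=d/(K\sqrt{2M})$.
Applying \ref{A2} successively, with $\lambda=d^2/(4M)$, gives $\E\exp(s\ip e{We'})\le\exp(d/2)$.
A $1/4$-net of the sphere with at most $9^d$ points then yields $\E\exp(s\norm W_{op}/2)\le81^d\exp(d/2)$.
Hence $\norm W_4\le Cd/s\le C\sqrt M$, and the noise contributes at most $Cd/(r\sqrt M)\le Cr$ to $\hat H$.

We have proved that $\norm{\hat H-H}_4\le Cr$.
Inequality \eqref{eq:goal} follows from \eqref{eq:invbound} and H\"older's inequality. \qed

\subsection{Proofs of Theorem \ref{thm:bridge} and Proposition \ref{prop:rough}}

\begin{proof}[Proof of Theorem \ref{thm:bridge}]
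The steps \eqref{eq:bridge} correspond to $\kappa_k=\Lambda(N+2t_0)/(t_0+N-k)\ge\Lambda$.
We have $\kappa_k/\kappa_{k-1}-1=1/(t_0+N-k)\le\eta_k/\Lambda$ and $\eta_k\le2\Lambda/t_0\le1/K$,
so the sequence is admissible.
Since $\eta_N\ge\Lambda/t_0$, \eqref{eq:moments} gives $\norm{G_N}_4\le Cd$.
Moreover $\sum_{i\le N}\eta_i\le C\ln(2N)$.
We conclude by \eqref{eq:D} with $n=k=N$ and $v_N=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rough}]
Assumption \ref{A3} was only used to bound $\norm{\Delta_i}_2$ and $\norm{\nabla^2F(x_i)-H}_4$.
Let $\mu(s)=\sup_{|x-\theta^*|\le s}\norm{\nabla^2F(x)-H}_{op}\le K$ and $\mu_i=\norm{\mu(|x_i-\theta^*|)}_4$.
These two quantities are at most $C\mu_i\sqrt{\eta_i}$ and $\mu_i$ respectively.
For every $s>0$, we have $\mu_i\le\mu(s)+C\sqrt{\eta_i}/s$.
Both step sequences satisfy $\sum_{i\le n}\sqrt{\eta_i}=\Oc(\sqrt n)$ and $\sum_{i\le n}\eta_i=\Oc(\ln n)$.
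The previous proofs therefore give $\limsup R_n\le C\mu(s)$, and we let $s\to0$.
In the H\"older case $\mu_i\le C\eta_i^{\beta/2}$, and they give $R_n=\Oc(n^{-\beta/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:msna}}

Write $F'(x)=x+\psi(x)$, $a_n=A_n-1$ and $b_n=\alpha_n^{(1+\beta)/2}$.
For $|x|\le1$ we have $x\psi'(x)=(1+\beta)\psi(x)=|x|^{1+\beta}/2$.
On the whole line, $\psi(x)$ and $x\psi'(x)$ lie in $[0,|x|^{1+\beta}]$.

\paragraph{Moment bounds.}
Since $h_n\in[1/2,3/2]$, each effective update satisfies
$\max\{1/4,1-3\gamma_n\}A_{n-1}+2\gamma_n\le A_n\le(1-\gamma_n/2)A_{n-1}+2\gamma_n$.
Hence $A_n$ stays between two positive deterministic constants.
For large $n$ every update is effective, and Lemma \ref{lem:smooth} gives
$\norm{\theta_n}_4^2\le(1-c\alpha_n)\norm{\theta_{n-1}}_4^2+C\alpha_n^2$. Furthermore,
\[
a_n=(1-\gamma_nh_n)^2a_{n-1}-2\gamma_n\psi'(\theta_{n-1})+\gamma_n^2h_n^2 .
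\]
As $\gamma_n=o(\alpha_n^{\beta/2})$, Lemma \ref{lem:chung} yields
$\norm{\theta_n}_4=\Oc(\sqrt{\alpha_n})$ and $\norm{a_n}_4=\Oc(\alpha_n^{\beta/2})$.
We can thus write
\begin{align}
\theta_n&=(1-\alpha_n)\theta_{n-1}-\alpha_nu_n-\alpha_n(A_{n-1}+\nu_n)\varepsilon_n,\label{eq:theta}\\
a_n&=(1-2\gamma_n)a_{n-1}-2\gamma_n\psi'(\theta_{n-1})+\gamma_nu_n',\label{eq:a}
\end{align}
where $u_n=(a_{n-1}+\nu_n)\theta_{n-1}+(A_{n-1}+\nu_n)\psi(\theta_{n-1})$,
$\norm{u_n}_2=\Oc(b_n+\nu_n\sqrt{\alpha_n})$ and $\norm{u_n'}_2=o(\alpha_n^{\beta/2})$.

Compare \eqref{eq:theta} with the Gaussian recursion $\theta'_n=(1-\alpha_n)\theta'_{n-1}-\alpha_n\varepsilon_n$, $\theta_0'=0$.
The mean squared difference $\delta_n$ satisfies $\delta_n\le(1-\alpha_n)\delta_{n-1}+o(\alpha_n^2)$, so $\delta_n=o(\alpha_n)$.
Since $\operatorname{Var}\theta_n'\sim\alpha_n/2$, the ratio $\theta_n/\sqrt{\alpha_n}$ converges in law to $\mathcal N(0,1/2)$.
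By uniform integrability, there is $\lambda>0$ such that
\[
\E\psi(\theta_n)\sim\lambda b_n,\qquad\E[\theta_n\psi'(\theta_n)]\sim(1+\beta)\lambda b_n .
\]

\paragraph{The bias.}
The preconditioner contributes to the bias through $p_n=\E[a_n\theta_n]$.
The variable $a_n$ is determined before $\varepsilon_n$ is drawn.
Multiplying \eqref{eq:theta} by \eqref{eq:a} therefore gives
\[
p_n=(1-2\gamma_n-\alpha_n)p_{n-1}-2\gamma_n(1+\beta)\lambda b_n+o\big((\gamma_n+\alpha_n)b_n\big).
\]
By Lemma \ref{lem:chung}, $p_n/b_n\to-q(1+\beta)\lambda$, where $q=\lim2\gamma_n/(2\gamma_n+\alpha_n)$.
Taking expectations in \eqref{eq:theta},
\[
\E\theta_n=\big(1-\alpha_n(1+\nu_n)\big)\E\theta_{n-1}-\alpha_n\big(p_{n-1}+\lambda b_n+o(b_n)\big).
\]
Hence $\E\theta_n/b_n\to-\lambda(1-q(1+\beta))$.
This limit vanishes only when $\gamma=\alpha$ and $c_\alpha=2\beta c_\gamma$.
In all other cases, since the weights vary slowly and $\alpha(1+\beta)/2<1$,
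we have $|\E\bar\theta_n|\ge cb_n$ for large $n$. It follows that $R_n\ge c\sqrt n\,b_n$.

\paragraph{The most recent samples.}
Let $j=\lfloor\delta/\alpha_n\rfloor=o(n)$ with $\delta\in(0,1)$.
For large $n$ and $n-j<k\le n$, we have $\norm{\theta_k-\theta_{n-j}}_2\le C\alpha_n\sqrt j$ by \eqref{eq:theta},
and the coefficient of $\theta_k$ in $n\bar\theta_n$ is at most $2$.
Replacing these $\theta_k$ by $\theta_{n-j}$ thus changes $D_n$ by at most $C\delta\sqrt j$ in $L^2$.
The resulting variable is a function of $\varepsilon_1,\dots,\varepsilon_{n-j}$ plus $\Xi_n-\Xi_{n-j}$,
so its norm is at least $\sqrt j$.
For small $\delta$, we get $R_n\ge c(n\alpha_n)^{-1/2}$.
The larger of the two exponents obtained is minimal at $\alpha=2/(2+\beta)$, where it equals $-\beta/(4+2\beta)$.

\paragraph{Lack of tightness.}
Rewrite \eqref{eq:theta} as
$\theta_{k-1}=(\theta_{k-1}-\theta_k)/\alpha_k-u_k-(A_{k-1}+\nu_k)\varepsilon_k$.
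We take the weighted mean and apply summation by parts to the first term. This gives
$\norm{\bar\theta_n}_2=\Oc(n^{\alpha/2-1}+b_n+n^{-1/2})$.
If $\beta<(1-\alpha)/\alpha$, then $\sqrt n\,b_n\to\infty$ and this bound is $\Oc(b_n)$.
Since $\E|\bar\theta_n|\ge cb_n$, the Paley--Zygmund inequality gives
$\liminf\PP(|\bar\theta_n|\ge cb_n/2)>0$.
Therefore $\sqrt n\,\bar\theta_n$ is not tight. \qed

\section{Auxiliary results}

The three lemmas below are standard. We include their short proofs.

\begin{lemma}\label{lem:ball}
Let $X$ be a Gaussian vector with arbitrary mean and covariance $\Sigma\ne0$.
Then $\PP(|X|\le s\sqrt{\Tr\Sigma})\le2s$ for all $s>0$.
\end{lemma}
\begin{proof}
For $\lambda>0$, we have $\E e^{-\lambda|X|^2}\le\det(I_d+2\lambda\Sigma)^{-1/2}\le(1+2\lambda\Tr\Sigma)^{-1/2}$.
Markov's inequality with $\lambda=1/(2s^2\Tr\Sigma)$ bounds the probability by $\sqrt e\,s$.
\end{proof}

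\begin{lemma}\label{lem:smooth}
Let $Y,Z$ take values in a Euclidean space, with $\E[Z\mid Y]=0$.
Then $\norm{Y+Z}_4^2\le\norm Y_4^2+4\norm Z_4^2$.
\end{lemma}
\begin{proof}
Put $y=\norm Y_4$ and $z=\norm Z_4$.
In the expansion of $|Y+Z|^4$, the term that is linear in $Z$ has mean zero. Hence
$\E|Y+Z|^4\le y^4+6y^2z^2+4yz^3+z^4\le y^4+8y^2z^2+3z^4\le(y^2+4z^2)^2$.
\end{proof}

\begin{lemma}[Chung's lemma]\label{lem:chung}
Let $s_n\to0$ with $ns_n\to\infty$, and let $b,l\in\R$.
If $z_n=(1-s_n)z_{n-1}+s_n(l+o(1))n^{-b}$, then $n^bz_n\to l$.
If the equality is replaced by $\le$, then $\limsup n^bz_n\le l$.
\end{lemma}
\begin{proof}
Since $1/n=o(s_n)$, the sequence $v_n=n^bz_n-l$ satisfies $v_n=(1-s_n(1+o(1)))v_{n-1}+o(s_n)$.
As $\sum s_n=\infty$, it tends to $0$.
The second statement follows by comparison with the case of equality.
\end{proof}

\end{document}
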